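# One Marked Node Makes the Hodge 1-Laplacian Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge-level positional encodings such as Hodge1Lap are computed from the Hodge 1-Laplacian $\mathbf L_1$ of a clique complex. Their expressivity has been studied through eigenvalues, but little is known about what the whole matrix remembers. This paper asks what must be added to $\mathbf L_1$ to recover a connected graph. First, we show that something must be added. There are non-isomorphic graphs of arbitrarily high connectivity whose Hodge $k$-Laplacians agree for every $k\ge1$, up to relabeling and reorienting simplices. Second, we prove that one node is enough: $\mathbf L_1$ and the signed incidence vector of any single node determine every connected graph. Third, we give a local condition, required at only one node, under which no mark is needed. For example, $\mathbf L_1$ determines every connected graph that has a node in no triangle.

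## 1 Introduction

Spectral positional encodings (PE) describe a graph through the eigenvalues and eigenvectors of a matrix. At node level, the choice of matrix loses nothing, because the graph can be read off its Laplacian $\mathbf L_0$. Zhou, Wang and Zhang [1] move this design to edges. They build Hodge1Lap from the eigenspace projections of $\mathbf L_1=\mathbf B_1^T\mathbf B_1+\mathbf B_2\mathbf B_2^T$, and they suggest applying universal basis invariant networks [2] to the same input.

At edge level, the choice of matrix may lose information. The two summands of $\mathbf L_1$ cancel on every pair of edges in a common triangle. A zero entry can therefore mean that two edges are far apart, or that they bound the same face. A nonzero entry shows that two edges meet, but not at which end. Whatever is lost here is lost to every model whose only structural input is $\mathbf L_1$. We ask: *how much of the node structure must be supplied before $\mathbf L_1$ determines the graph?*

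In summary, for connected graphs the answer is exactly one node. Section 4 shows that $\mathbf L_1$ alone fails, even when all higher Hodge Laplacians are also given. Section 5 shows that one arbitrary row of $\mathbf B_1$ always suffices. Section 6 shows that such a row can often be recognized in $\mathbf L_1$ itself. Complete proofs are in Appendix A.

## 2 Related work

**Expressivity of Hodge Laplacians.** Lim [3] gives non-isomorphic graphs whose Hodge Laplacians are isospectral in every order. Theorem 4.1 strengthens equal spectra to equal matrices in every order $k\geq1$. Lu, Shi, Stanić, Wang and Wang [4, Problem 2.5] ask under which assumptions $\mathbf L_1$, which they call the Helmholtzian, determines a graph. The obstruction noted there and in [1] is that isolated nodes are invisible. Sections 4 and 6 address their problem. To our knowledge, connected counterexamples were not known, and the question with a marked node has not been asked.

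**Whitney-type theorems.** Whitney [5] proved that the line graph determines a connected graph, except for $K_3$ and $K_{1,3}$. This settles our question among triangle-free graphs, where no cancellation occurs. In general, the off-diagonal support of $\mathbf L_1$ is the Gallai graph [4, 6], and its signs encode Gallai's forcing relation [7]. Aldred, Ellingham, Hemminger and Jipsen [8] obtained graphs with isomorphic path graphs by moving pendant edges between the sides of a bipartite graph. Our construction borrows that idea, but must also preserve signs and triangle counts.

## 3 Preliminary

**Graphs.** Graphs are finite and simple, and $\mathcal N(u)$ is the neighborhood of $u$. An *arc* is an ordered pair $a=(u,v)$ of adjacent nodes. It has tail $u$, head $v$ and reverse $\bar a=(v,u)$. We write $t(a)$ for the number of triangles containing its edge. The *star* $\mathrm{St}(u)$ is the set of arcs with tail $u$.

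**Hodge Laplacians.** Let $\mathbf B_k$ be the boundary matrices of the clique complex, and let $\mathbf L_k=\mathbf B_k^T\mathbf B_k+\mathbf B_{k+1}\mathbf B_{k+1}^T$. Labels and orientations of simplices are arbitrary. We therefore write $\mathbf L_k(G)\simeq\mathbf L_k(H)$ if $\mathbf\Pi\mathbf L_k(G)\mathbf\Pi^T=\mathbf L_k(H)$ for some signed permutation matrix $\mathbf\Pi$. The vector $\mathbf b_u$ is the row of $\mathbf B_1$ indexed by $u$.

**Links.** Two distinct arcs are *linked* if they have the same tail and non-adjacent heads, or the same head and non-adjacent tails. For oriented edges $e,f$, the entries of $\mathbf L_1$ are [1, 4]

$$
\mathbf L_1[e,f]=\begin{cases}2+t(e)&e=f,\\ +1&e\text{ is linked to }f,\\ -1&e\text{ is linked to }\bar f,\\ 0&\text{otherwise.}\end{cases}\tag{1}
$$

A *link map* $\phi:G\to H$ is a bijection of arcs that commutes with reversal and preserves links and non-links. It is a *Hodge map* if it also preserves $t$. By (1), Hodge maps are exactly the signed permutations carrying $\mathbf L_1(G)$ to $\mathbf L_1(H)$. Link maps are those that do so off the diagonal. In both cases, the *reversed map* $a\mapsto\overline{\phi(a)}$ is of the same kind.

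## 4 Hodge Laplacians without a marked node

**Connected graphs.** Fix $m\ge1$ and put $r=3m$. Take four disjoint cliques $Z_1,\dots,Z_4$ of size $r$. Join two new nodes $y_i,y_i'$ to every node of $Z_i$, and call $Z_i\cup\{y_i,y_i'\}$ the $i$-th *cluster*. Then add pairwise disjoint edges, called *rungs*: $2m$ between $Z_1$ and $Z_2$, $m$ between $Z_2$ and $Z_3$, and $m$ between $Z_3$ and $Z_4$. Complete this graph in two ways:

- $G_m$ has the additional edges $y_1y_1'$ and $y_3y_3'$.
- $H_m$ has the additional edges $y_2y_2'$ and $y_4y_4'$.

**Theorem 4.1.** *The graphs $G_m$ and $H_m$ are $m$-connected, and the 1-dimensional Weisfeiler-Lehman test (1-WL) distinguishes them. Nevertheless, $\mathbf L_k(G_m)\simeq\mathbf L_k(H_m)$ for all $k\ge1$, and their graph Laplacians are isospectral.*

For $m=1$ the graphs have 20 nodes and 42 edges. Intuitively, $\mathbf L_1$ records that each rung has a complete cluster at one end and an incomplete cluster at the other, but not which end is which.

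**Disconnected graphs.** Without connectivity, more is lost. Let $W$ be the wheel with four spokes. Let $F$ consist of two triangles sharing a node, and let $K_5^-$ be $K_5$ minus an edge.

**Theorem 4.2.** *The disjoint unions $15W+3K_5+10K_3$ and $15F+10K_5^-$ have equivalent Hodge 1-Laplacians, although they have 120 and 125 nodes and neither has an isolated node.*

Adding five isolated nodes to the first graph equalizes the numbers of nodes. The graphs then have 33 and 25 components, so their $\mathbf L_0$ spectra differ. This corrects the assertion in [1, Section 5.2 and Appendix C.2.2] that, for equal numbers of nodes and edges, the spectrum of $\mathbf L_1$ separates whatever that of $\mathbf L_0$ separates.

## 5 Hodge 1-Laplacian with one marked node

**Completeness.** Our main result needs no assumption on degrees, triangles or the choice of node.

**Theorem 5.1.** *Let $G$ and $H$ be connected graphs with nodes $u$ and $p$. Suppose that a signed permutation matrix $\mathbf\Pi$ satisfies*

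$$
\mathbf\Pi\,\mathbf L_1(G)\,\mathbf\Pi^T=\mathbf L_1(H),\qquad \mathbf\Pi\,\mathbf b_u=\pm\mathbf b_p .
$$

*Then there is an isomorphism $G\to H$ taking $u$ to $p$. It is enough that the first equation holds off the diagonal.*

The difficulty is that $\mathbf\Pi$ need not come from an isomorphism. For example, $\mathbf L_1(K_n)=n\mathbf I$, so $\mathbf\Pi$ may scramble all edges away from $u$. The proof therefore repairs $\mathbf\Pi$. We first modify it so that it respects the set of edges inside $\mathcal N(u)$. We then delete $u$, modify it again so that it respects another star, and apply induction.

**The choice of mark.** Other natural marks do not suffice. The Hodge map constructed for Theorem 4.1 fixes all rungs and all edges inside the cliques $Z_i$. It thus preserves the boundary of every triangle in $Z_i$, and the gradient of the indicator of every cluster. So neither a marked triangle nor a marked cut can replace the marked node in general.

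**Consequence for Hodge1Lap.** Hodge1Lap projects an edge vector onto the eigenspaces of $\mathbf L_1$. Choose this vector to be $\mathbf b_u$. The eigenvalues and projection matrices recover $\mathbf L_1$, and the projected vectors sum to $\mathbf b_u$. Up to relabeling and reorientation, these data are therefore a complete invariant of the connected rooted graph $(G,u)$. This describes the information in the input; a particular network may extract less.

## 6 Removing the mark

Say that a triangle $uww'$ *misses* a neighbor $z$ of $u$ if $z$ is adjacent to neither $w$ nor $w'$. Write $K_a\times K_b$ for the graph on $[a]\times[b]$ in which two nodes are adjacent when they differ in both coordinates.

**Theorem 6.1.** *Let $G$ be a connected graph with at least one edge. Suppose that some node $u$ satisfies both conditions:*

1. *Every triangle containing $u$ misses at least two neighbors of $u$.*
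2. *$G[\mathcal N(u)]$ is not isomorphic to $K_a\times K_b$ for any $a,b\ge2$.*

*Then every graph $H$ with $\mathbf L_1(H)\simeq\mathbf L_1(G)$ consists of a copy of $G$ and isolated nodes.*

The number two cannot be lowered to one. An end of a rung in $G_m$ satisfies condition 2, and every triangle through it misses the other end of that rung.

**Corollary 6.2.** *The conclusion of Theorem 6.1 holds for a connected graph with at least one edge in each of these cases:*

- *Some node lies in no triangle.*
- *For some $\tau$, there is a node of degree at least $2\tau+3$ whose edges each lie in at most $\tau$ triangles.*
- *The clique complex is a closed surface of negative Euler characteristic.*

In particular, a single leaf makes a connected graph recoverable from $\mathbf L_1$, however dense the rest of it is.

## 7 Conclusions

The Hodge Laplacians of positive order do not determine a connected graph. The Hodge 1-Laplacian together with one marked node always does, and a condition at a single node removes the need for the mark. We have not classified all connected pairs with equivalent $\mathbf L_1$, and we do not know whether condition 2 of Theorem 6.1 can be dropped.

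## Appendix A. Theoretical analysis and proof

### A.1 Hodge Laplacians without a marked node

*Proof of Theorem 4.1.* Delete fewer than $m$ nodes. Each cluster keeps a node of $Z_i$ and so stays connected, and a rung survives between any two consecutive clusters. Hence both graphs are $m$-connected.

The nodes of degree $r$ are the $y_i,y_i'$ of the incomplete clusters. The nodes of degree $r+2$ are the ends of rungs. In $H_m$, each node of degree $r$ has $2m$ neighbors of degree $r+2$. In $G_m$ it has $3m$ or $m$. Thus 1-WL distinguishes the graphs.

We now construct a Hodge map. The rungs form a matching between the equally large sets $Z_1\cup Z_3$ and $Z_2\cup Z_4$. Extend it to a pairing $z\leftrightarrow z^*$ of these two sets. Let $\phi$ fix all arcs of rungs and all arcs inside the $Z_i$. For $z\in Z_i$ with $z^*\in Z_j$, put

$$
\phi(z,y_i)=(y_j,z^*),\qquad \phi(z,y_i')=(y_j',z^*).
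$$

Send $(y_1,y_1')$ to $(y_2,y_2')$ and $(y_3,y_3')$ to $(y_4,y_4')$. Extend $\phi$ by reversal.

In either graph, the links and triangle counts are as follows.

- A rung has $t=0$, and no two rungs meet.
- An arc inside $Z_i$ has $t=r$. It is linked only to arcs of rungs, in the same way in both graphs.
- An arc $(y_i,y_i')$ has $t=r$ and no links.
- An arc $(z,y_i)$ has $t=r$ if cluster $i$ is complete, and $t=r-1$ otherwise. It is linked to $(z,y_i')$ exactly when the cluster is incomplete, and to $(z,z^*)$ exactly when $zz^*$ is a rung. It has no other links. The same holds with $y_i$ and $y_i'$ exchanged.

Since $i$ and $j$ have opposite parity, cluster $i$ is complete in $G_m$ exactly when cluster $j$ is complete in $H_m$. Moreover, $(y_j,z^*)$ is linked to $(z,z^*)$ exactly when $zz^*$ is a rung. So $\phi$ is a Hodge map.

For $k\ge2$, every $k$-simplex lies within a cluster, so $\mathbf L_k$ is the direct sum of the Laplacians of the four clusters. Each graph has two clusters of each kind, which gives the equivalence.

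Finally, $\mathbf B_k\mathbf B_{k+1}=0$ implies that the nonzero spectrum of $\mathbf L_k$ is the multiset union of those of $\mathbf B_k\mathbf B_k^T$ and $\mathbf B_{k+1}\mathbf B_{k+1}^T$. By descending induction on $k$, the two graphs have the same nonzero spectrum of $\mathbf B_1\mathbf B_1^T=\mathbf L_0$. They also have the same number of nodes. ∎

*Proof of Theorem 4.2.* Let $\mathbf X$ be $3\mathbf I$ plus the adjacency matrix of a 4-cycle, and let $\mathbf Y=\begin{pmatrix}4&1\\1&4\end{pmatrix}$. By (1), with suitable orientations, each $\mathbf L_1$ is block diagonal with these numbers of blocks:

| Graph | $\mathbf X$ | $\mathbf Y$ | $(3)$ | $(5)$ |
|---|---|---|---|---|
| $W$ | 1 | 2 | 0 | 0 |
| $K_5$ | 0 | 0 | 0 | 10 |
| $K_3$ | 0 | 0 | 3 | 0 |
| $F$ | 1 | 0 | 2 | 0 |
| $K_5^-$ | 0 | 3 | 0 | 3 |

Here $\mathbf X$ comes from the rim of $W$, and from the four edges at the center of $F$. Both unions have the totals $15,30,30,30$. ∎

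### A.2 Hodge 1-Laplacian with one marked node

For the induction, graphs in this subsection have colored nodes and may be disconnected. Link maps must preserve the color of the tail and of the head of every arc.

Let $\phi:G\to H$ be a link map. A nonempty set $C\subseteq V(G)$ is *pinned* if there is a color-preserving isomorphism $\psi$ from $G[C]$ onto an induced subgraph of $H$ with this property: for every $v\in C$, the map $\phi$ takes the arcs from $v$ to $V(G)\setminus C$ onto the arcs from $\psi(v)$ to $V(H)\setminus\psi(C)$.

We identify $C$ with $\psi(C)$ through $\psi$. An arc is *inner*, *crossing* or *outer* if it has two, one or no ends in $C$, respectively. We identify the crossing arcs of $G$ and $H$ through $\phi$. Let $O(v)$ be the set of crossing arcs with tail $v\in C$. For adjacent $v,s\in C$, define

$$
A_G(v,s)=\{a\in O(v):\text{the head of }a\text{ in }G\text{ is not adjacent to }s\},
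$$

and define $A_H(v,s)$ in the same way. In either graph, the crossing arcs linked to $(v,s)$ are the members of $A(v,s)$ and the reverses of the members of $A(s,v)$. Also,

$$
|A(v,s)|-|A(s,v)|=|O(v)|-|O(s)|.\tag{2}
$$

**Lemma A.1.** *Let $C$ be pinned and let $v,s\in C$ be adjacent. Then $|A_G(v,s)|=|A_H(v,s)|$. If $\phi(v,s)$ is outer, then $A_G(v,s)=A_H(v,s)$.*

*Proof.* Suppose first that $a\in A_G(v,s)$ and $b\in A_G(s,v)$. Then $(v,s)$ is linked to both $a$ and $\bar b$ in $G$. In $H$, write $a=(v,y)$ and $\bar b=(x,s)$ with $x,y\notin C$. An arc linked to both must be $(v,s)$ or $(x,y)$. Either possibility forces $y\not\sim s$ and $x\not\sim v$. Hence $a\in A_H(v,s)$ and $b\in A_H(s,v)$.

The same argument applies to $\phi^{-1}$. So if $A(v,s)$ and $A(s,v)$ are both nonempty in one graph, then both sets agree in the two graphs. Otherwise one of them is empty in each graph, and (2) determines their sizes. This proves the first claim.

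For the second claim, the only remaining case is $A_G(s,v)=A_H(s,v)=\emptyset$. Write $\phi(v,s)=(x,y)$ with $x,y\notin C$, and take $a\in A_G(v,s)$. In $H$, the arc $a$ has tail $v$ and is linked to $(x,y)$. Therefore $a=(v,y)$ and $x\not\sim v$. Since $A_H(s,v)$ is empty, also $x\not\sim s$.

If $y$ were adjacent to $s$, then $(s,y)\in O(s)$ would be linked to $(x,y)$. But in $G$, no member of $O(s)$ has the same tail or the same head as $(v,s)$. So $y\not\sim s$, that is, $a\in A_H(v,s)$. The two sets have equal size, and are therefore equal. ∎

**Lemma A.2.** *If $C$ is pinned, there is a link map that agrees with $\phi$ on crossing arcs and maps the inner arcs onto the inner arcs.*

*Proof.* A *piece* is an equivalence class of non-crossing arcs under the relation generated by reversal and by links between non-crossing arcs. Each piece is entirely inner or entirely outer. The inner pieces depend only on $G[C]=H[C]$, so they are the same sets of arcs in both graphs.

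Two pieces, from either graph, have the same *type* if some bijection between them commutes with reversal and preserves colors, internal links and non-links, and the set of crossing arcs linked to each arc. The map $\phi$ matches the pieces of $G$ with pieces of $H$ of the same type. Conversely, every type-preserving matching of pieces is realized by a link map that agrees with $\phi$ on crossing arcs. It thus suffices to show that, for every type, the numbers $i_G$ and $i_H$ of inner pieces of that type are equal.

Suppose $i_G>i_H$. The total numbers of pieces of this type agree, so $H$ has an outer piece of this type. Let $X$ be any inner piece of this type in $G$. Some link map that agrees with $\phi$ on crossing arcs sends $X$ to that outer piece. Lemma A.1, applied to this map, gives $A_G(v,s)=A_H(v,s)$ for every $(v,s)\in X$. Hence $X$ has the same type in $H$ as in $G$.

This holds for each of the $i_G$ choices of $X$, so $i_H\ge i_G$, a contradiction. The case $i_H>i_G$ is symmetric. ∎

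**Lemma A.3.** *If $C$ is pinned, there are a node $v\in C$ and a link map taking $\mathrm{St}(v)$ onto $\mathrm{St}(\psi(v))$.*

*Proof.* We use induction on $|C|$. By Lemma A.2, assume that $\phi$ maps inner arcs onto inner arcs. Choose $v_0\in C$ maximizing $|O(v_0)|$. Let $D$ be the set of nodes reachable from $v_0$ along inner edges $vs$ with $A(v,s)=A(s,v)=\emptyset$. By Lemma A.1, this is the same set in both graphs. In each graph, all nodes of $D$ have the same neighbors outside $C$.

If $D=C$, then no inner arc is linked to a crossing arc. Redefine $\phi$ on inner arcs by $(v,s)\mapsto(\psi(v),\psi(s))$. The result is a link map that takes $\mathrm{St}(v_0)$ onto $\mathrm{St}(\psi(v_0))$.

Otherwise, let $v\in D$ be adjacent to $s\in C$. If $s\in D$, then $A(v,s)=\emptyset$. If $s\notin D$, then $A(v,s)$ and $A(s,v)$ are not both empty. As $|O(v)|$ is maximum, (2) gives $A(v,s)\ne\emptyset$.

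An inner arc linked to a member of $O(v)$ must have tail $v$. So in both graphs, the arcs from $v$ to $C\setminus D$ are exactly the inner arcs linked to some member of $O(v)$. The map $\phi$ preserves this description, and it preserves $O(v)$. Hence $D$ is pinned through $\psi|_D$, and the induction hypothesis applies. ∎

**Theorem A.4.** *Suppose that a link map $\phi:G\to H$ takes $\mathrm{St}(u)$ onto $\mathrm{St}(p)$, where $u$ and $p$ have the same color. Then there is a color-preserving isomorphism from the component of $u$ to the component of $p$ taking $u$ to $p$.*

*Proof.* We use induction on $|V(G)|$. If $u$ is isolated, so is $p$, and we are done. Otherwise put $C=\mathcal N(u)$, and define $\psi:C\to\mathcal N(p)$ by $\phi(u,v)=(p,\psi(v))$.

1. *The set $C$ is pinned.* Two arcs of a star are linked exactly when their heads are non-adjacent, so $\psi$ is a color-preserving isomorphism of induced subgraphs. The set $O(v)$ consists of $(v,u)$ and the arcs linked to $(v,u)$ whose head is not $u$. The map $\phi$ takes these onto the corresponding arcs at $\psi(v)$.

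2. *Delete the marked nodes.* By Lemma A.2, assume that $\phi$ maps inner arcs onto inner arcs. This leaves $\phi$ unchanged on arcs incident with $u$, since they are crossing. Now $\phi$ preserves whether the tail of an arc lies in $C$, and likewise for the head. Refine the node colors by membership in $C$. Then $\phi$ restricts to a link map $G-u\to H-p$ of the recolored graphs.

3. *Apply induction.* Every connected component $Q$ of $G[C]$ is pinned for the restricted map. By Lemma A.3 and the induction hypothesis, the component of $G-u$ containing $Q$ is isomorphic, with its colors, to the component of $H-p$ containing $\psi(Q)$.

4. *Count the components.* Fix a connected colored graph $K$ in which the nodes colored as members of $C$ induce $q\ge1$ components. The number of components of $G[C]$ lying in a component of $G-u$ isomorphic to $K$ is $q$ times the number of such components of $G-u$. The same holds in $H-p$. By step 3, the two graphs therefore have equally many components isomorphic to $K$.

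We can thus match the components of $G-u$ meeting $\mathcal N(u)$ with those of $H-p$ meeting $\mathcal N(p)$ by color-preserving isomorphisms. Their union takes $\mathcal N(u)$ onto $\mathcal N(p)$. Adding $u\mapsto p$ gives the required isomorphism. ∎

*Proof of Theorem 5.1.* Give all nodes one color. By (1), $\mathbf\Pi$ defines a link map. After reversing it if necessary, this map takes $\mathrm{St}(u)$ onto $\mathrm{St}(p)$. Apply Theorem A.4. ∎

### A.3 Removing the mark

We use the following observation: $t(a)$ equals the number of other arcs with the same tail as $a$ that are not linked to $a$. The same is true with heads in place of tails.

*Proof of Theorem 6.1.* Let $\phi:G\to H$ be a Hodge map and let $\Sigma=\phi(\mathrm{St}(u))$. We show that $\Sigma$ is a star, after reversing $\phi$ if necessary. Theorem A.4 then gives a component of $H$ isomorphic to $G$. Since the graphs have equally many edges, all other nodes of $H$ are isolated.

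*Case 1: $u$ has degree at least two.* Suppose that two arcs $(p,y),(x,q)\in\Sigma$ have different tails and different heads. They are not linked, so their preimages span a triangle $uww'$. Each neighbor $z$ missed by this triangle gives an arc $\phi(u,z)\in\Sigma$ linked to both. The only candidates are $(p,q)$ and $(x,y)$. By condition 1, both candidates lie in $\Sigma$ and are linked to both given arcs.

This applies to every such pair. Hence $\Sigma=X\times Y$, where $X$ and $Y$ are its sets of tails and heads and $|X|,|Y|\ge2$. Moreover, any two arcs of $\Sigma$ with a common tail or head are linked. Then $G[\mathcal N(u)]\cong K_{|X|}\times K_{|Y|}$, contrary to condition 2.

So any two arcs of $\Sigma$ have a common tail or a common head. If two of them have a common tail, every other arc has that tail too, since it cannot share both of their heads. The same holds for heads. After reversing $\phi$ if necessary, we have $\Sigma\subseteq\mathrm{St}(p)$ for some $p$.

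Suppose that $g\in\mathrm{St}(p)\setminus\Sigma$. For each $b\in\Sigma$, the set $\Sigma$ already contains $t(b)$ other arcs not linked to $b$. By the observation, $g$ is linked to every $b\in\Sigma$. So $\phi^{-1}(g)$ lies outside $\mathrm{St}(u)$ and is linked to all its members. It must then share its head with each of them, which is impossible. Therefore $\Sigma=\mathrm{St}(p)$.

*Case 2: $u$ has degree one.* Let $a=(u,v)$ and $\phi(a)=(p,q)$. Both have $t=0$. The arcs linked to $a$ are the other arcs with head $v$. Their image is $X\cup Y$, where $X$ consists of the other arcs with tail $p$, and $Y$ of the other arcs with head $q$. No member of $X$ is linked to a member of $Y$.

Suppose that $b\in X$. Computed at its tail in $H$, the value $t(b)$ counts the other members of $X$ not linked to $b$. Computed at $v$ in $G$, it counts the other members of $X\cup Y$ not linked to $b$. So $Y$ is empty. Thus $X$ or $Y$ is empty, and $\Sigma$ is $\mathrm{St}(p)$ or the reverse of $\mathrm{St}(q)$. ∎

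*Proof of Corollary 6.2.* At a node in no triangle, condition 1 is vacuous, and condition 2 holds because the neighborhood has no edge.

In the second case, let $u$ be the given node. At most $t(u,w)+t(u,w')\le2\tau$ neighbors of $u$ are adjacent to $w$ or $w'$, so each triangle $uww'$ misses at least three. If the neighborhood were $K_a\times K_b$, each would miss exactly two.

In the third case, every edge lies in two triangles, and Euler's formula gives a node of degree at least seven. The second case applies with $\tau=2$. ∎
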